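\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[top=2.8cm,bottom=2.8cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Short Proof of a Complexity Estimate\\ for Deep ReLU Networks\\
\bigskip {\Large Sampling shifts of one triangle wave}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\bigskip
\noindent{\bf Abstract}

\medskip\noindent
Davis and Motamed estimate the width $W$ and depth $L$ that a ReLU network needs to approximate a function with integrable Fourier transform to within $\eps$ in $L^2$. Under a bound on the frequencies, their estimate reads $WL^{1/3}\le C\norm{f}_\infty^2\,\eps^{-2}\log_2^{4/3}(\eps^{-1})$. Their proof passes through an optimal control result for residual Fourier networks and a chain of approximate ReLU constructions. This note gives a direct proof. Up to scaling and an additive constant, a bandlimited function is the mean of randomly shifted triangle waves. A triangle wave is an iterated absolute value, which a ReLU network computes exactly. Sampling then gives the estimate in every dimension, with a better rate in $\eps$ and a constant that does not involve the Fourier norm. We also show that, over the whole range of tolerances, the constant cannot be logarithmic in both the Fourier norm and the frequency bound.

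\bigskip\noindent
{\it keywords:} ReLU networks, error-complexity analysis, Monte Carlo approximation

\bigskip
\hrule

\bigskip\noindent
{\bf Intended audience.} The main proof requires only elementary Fourier analysis and the formula for the variance of a sample mean.

\section*{Prologue: The scope of this note}

Our subject is the main complexity result of the survey \cite{DM}, its Theorem~4. The note has four parts.
\begin{itemize}
\item {\bf Section \ref{sec:target}} fixes the target functions and describes earlier work.
\item {\bf Section \ref{sec:relu}} states and proves the estimate. It uses no result from \cite{DM} or from any other work on neural networks.
\item {\bf Section \ref{sec:assumptions}} treats a second wording of the frequency assumption and shows that one reading of the constant in \cite{DM} is false. Section \ref{sec:relu} does not depend on it.
\item {\bf Section \ref{sec:conclusion}} collects final remarks.
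\end{itemize}

\section{Target functions}\label{sec:target}

Let $X$ be a compact subset of the Euclidean ball $\{x\in\R^d:|x|\le D\}$, where $D\ge1$, and write $|X|$ for its volume. As in \cite{DM}, the target $f:X\to\R$ has an extension $f_e:\R^d\to\R$ with $f_e,\hat f_e\in L^1(\R^d)$ and
\[
0<F:=\norm{f}_{L^\infty(X)},\qquad \norm{f_e}_{L^\infty(\R^d)}\le cF,\qquad A:=\norm{\hat f_e}_{L^1(\R^d)},
\]
for some $c\ge1$. The Fourier transform is normalized so that $f_e(x)=\int\hat f_e(\omega)e^{2\pi i\omega\cdot x}\,d\omega$ almost everywhere.

\medskip\noindent
{\bf Background and overview.}
The proof in \cite{DM}, which develops the approach of \cite{DGM}, first approximates $f$ by a residual Fourier network, using the optimal control analysis of \cite{KKPSST}. It then builds ReLU approximations of squares, products, polynomials and cosines, and follows their errors through the residual blocks. It is written out for $d=1$. The proof below needs none of these ingredients.

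\medskip\noindent
{\bf Works on Fourier-type function spaces.}
Sampling a Fourier integral to obtain a network goes back to Barron \cite{Barron}, who used an argument of Maurey. For bandlimited functions, \cite{MYD} combines such sampling with Chebyshev approximation. The closest works to ours are those of Bresler and Nagaraj \cite{BN}, Liao and Ming \cite{LM}, and Song, Ko and Hong \cite{SKH}. They write the cosine as a weighted average over a family of piecewise linear profiles, raise the frequency by composing with sawtooth functions, and then sample. In particular, \cite[Corollary 5.4]{SKH} attains the Monte Carlo rate at width $d+4$. It could replace our Proposition~\ref{prop:band}, up to constants.

We keep that general plan and shorten it. A single profile is used, it is sampled from a positive density, and it is computed by absolute values alone. This removes the family of profiles, the signed weights and the composition lemmas.

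The remaining ideas also have precedents. Recovering an exponential from shifts of a periodic function is a device of Mhaskar and Micchelli \cite{MM}. Folding is Telgarsky's sawtooth construction \cite{Telgarsky}. Source and collation channels, and their use for sums of triangle waves, come from \cite{DDFHP}; see also \cite{SUV}. Lemma~\ref{lem:local} is a quantitative form of the standard localization by a smooth window.

\section{Deep ReLU networks}\label{sec:relu}

\subsection{A complexity estimate}

\noindent{\bf Assumptions.}
The standing assumption of \cite{DM} is that the frequencies of the approximating Fourier networks are bounded. It is motivated there by first removing the high frequencies of $f$, within the tolerance, and the constants in that proof depend on the frequency bound and on the domain. Since our proof has no Fourier networks, we work with the frequency cutoff itself. Section~\ref{sec:fourier} covers the assumption as worded for Fourier networks.

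Call $g:\R^d\to\R$ {\it $\Omega$-bandlimited} if $g(x)=\int\hat g(\omega)e^{2\pi i\omega\cdot x}\,d\omega$, where $\hat g\in L^1$ vanishes for $|\omega|>\Omega$. Call $\Omega>0$ a {\it cutoff for the tolerance $\eps$} if some $\Omega$-bandlimited $g$ satisfies
\begin{equation}\label{eq:cutoff}
\norm{f-g}_{L^2(X)}\le\eps/2,\qquad \norm{\hat g}_{L^1}\le A,\qquad \norm{g}_{L^\infty(\R^d)}\le 2cF .
\end{equation}
Every tolerance has a cutoff: truncate the Fourier integral of $f_e$ at a radius beyond which $|\hat f_e|$ has mass at most $\min\{F,\eps/(2|X|^{1/2})\}$.

\medskip\noindent
{\bf Space of ReLU networks.}
Let $\sigma(t)=\max\{0,t\}$. We write $\mathcal N_{W,L}^X$ for the functions on $X$ computed by feed-forward networks with $L$ hidden layers, each of $W$ neurons with activation $\sigma$, and an affine output. The width can always be increased by adding idle neurons.

\begin{theorem}\label{thm:main}
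Let $\eps\in(0,1/2)$, and let $\Omega$ be a cutoff for $\eps$. There is a network $f_\Phi\in\mathcal N_{W,L}^X$, with $W=2d+3$ and $L\ge2$, such that
\begin{equation}\label{eq:main}
\norm{f-f_\Phi}_{L^2(X)}\le\eps,\qquad
WL^{1/3}\le C\,F^2\,\eps^{-2}\log_2^{4/3}(\eps^{-1}).
\end{equation}
The constant may be chosen in either of the following ways.
\begin{itemize}
\item[(a)] If $\eps\le\min\{F,\;F^{3/2}|X|^{-1/4}A^{-1/2}\}$, then $C=16\,d\,\lceil\log_2(4+4\Omega D)\rceil^{1/3}$.
\item[(b)] For every $\eps\le F$, one can take $C=C_0\,d$, where $C_0$ depends only on $\Omega$, $D$ and $c$. In the remaining case $\eps>F$, one can take $C=C_0\,d/(4F^2)$.
\end{itemize}
\end{theorem}

Theorem~4 of \cite{DM} asserts \eqref{eq:main} with $W>2d+2$, $L\ge2$, and a constant that is linear in $d$ and logarithmic in $F$ and $A$. For $\eps\le F$, the constants above involve neither $F$ nor $A$. The factor $F^{-2}$ in the degenerate case $\eps>F$ is unavoidable: letting $\eps\to1/2$ in \eqref{eq:main} forces $4CF^2\ge 2d+3$.

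The proof in \cite{DM} applies to small tolerances only, because it invokes a Fourier network estimate that holds for sufficiently large networks. Part (a) is its counterpart, with an explicit threshold and logarithmic dependence on the frequency bound. Part (b) covers all tolerances, with a constant that grows faster in $\Omega D$. Proposition~\ref{prop:lower} shows that these two features cannot be combined.

\subsection{Proof of the complexity estimate}

We proceed in four steps. The first three give part (a), and the fourth gives part (b).

\smallskip\noindent{\bf Step 1.} Write a bandlimited function as a mean of shifted triangle waves.

\smallskip\noindent{\bf Step 2.} Compute a sum of triangle waves exactly with a narrow network.

\smallskip\noindent{\bf Step 3.} Replace the mean by a sample mean.

\smallskip\noindent{\bf Step 4.} Use a smooth window to replace the Fourier norm by the uniform norm.

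\subsubsection{Step 1: A mean of triangle waves}

Let $T$ be the even, $1$-periodic function with $T(t)=\frac12-|t|$ for $|t|\le\frac12$.

\begin{lemma}\label{lem:mean}
Let $g$ be $\Omega$-bandlimited, with $a=\norm{\hat g}_{L^1}>0$. There is a random pair $(\omega,s)$, with $|\omega|\le\Omega$ and $0\le s\le1$, such that
\[
g(x)=\pi^2a\;\E\bigl[T(\omega\cdot x-s)-\tfrac14\bigr],\qquad x\in\R^d .
\]
\end{lemma}

\begin{proof}
We have $\int_0^1T(v)\,dv=\frac14$ and $\int_0^1T(v)e^{-2\pi iv}\,dv=\pi^{-2}$. Substituting $v=t-s$ gives
\[
\int_0^1T(t-s)\,ds=\frac14,\qquad \int_0^1T(t-s)\,e^{2\pi is}\,ds=\frac{e^{2\pi it}}{\pi^2}.
\]
The function
\[
p(\omega,s)=\frac1a\Bigl(|\hat g(\omega)|+\Re\bigl(\hat g(\omega)e^{2\pi is}\bigr)\Bigr)
\]
is a probability density on $\{|\omega|\le\Omega\}\times[0,1]$. Integrating against it, first in $s$ and then in $\omega$, yields $\E\,T(\omega\cdot x-s)=\frac14+g(x)/(\pi^2a)$.
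\end{proof}

\subsubsection{Step 2: Sums of triangle waves as ReLU networks}

\begin{lemma}\label{lem:net}
Let $|\omega_j|\le\Omega$ and $0\le s_j\le1$ for $j=1,\dots,N$, and set $m=\lceil\log_2(4+4\Omega D)\rceil$. Every affine function of $\sum_{j=1}^NT(\omega_j\cdot x-s_j)$ belongs to $\mathcal N^X_{d+3,\,Nm}$.
\end{lemma}

\begin{proof}
Put $k=m-2$, so that $t=\omega_j\cdot x-s_j$ satisfies $|t|\le1+\Omega D\le2^k$ on $X$. Define
\[
t_0=|t|,\qquad t_r=|t_{r-1}-2^{k-r}|,\quad r=1,\dots,k+1 .
\]
By induction, $0\le t_r\le2^{k-r}$. Integer shifts and sign changes preserve $T$, so $T(t_k)=T(t)$. Since $t_k\in[0,1]$, we get $t_{k+1}=|t_k-\frac12|=T(t_k)=T(t)$. Thus each wave is computed by $m$ successive absolute values.

Use $N$ consecutive blocks of $m$ layers, one block per wave. In every layer, $d$ source neurons carry the numbers $x_\nu+D$, and two neurons compute the current absolute value through $|v|=\sigma(v)+\sigma(-v)$. One collation neuron carries the sum of the waves from earlier blocks. The source and collation values are nonnegative, so $\sigma$ leaves them unchanged. The first layer of a block reads its argument $t$ from the source neurons (from the input, in the first block) and adds the preceding wave to the collation neuron. The output layer adds the last wave and applies the affine function.
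\end{proof}

\subsubsection{Step 3: Sampling}

\begin{proposition}\label{prop:band}
Let $a,\delta>0$, and let $g$ be $\Omega$-bandlimited with $\norm{\hat g}_{L^1}\le a$. There is $f_\Phi\in\mathcal N^X_{d+3,L}$ with
\[
\norm{g-f_\Phi}_{L^2(X)}\le\delta,\qquad
L=\bigl\lceil 7|X|a^2\delta^{-2}\bigr\rceil\,\bigl\lceil\log_2(4+4\Omega D)\bigr\rceil\ge2 .
\]
\end{proposition}

\begin{proof}
We may assume $g\ne0$. Draw $N=\lceil7|X|a^2\delta^{-2}\rceil$ independent copies of the pair in Lemma~\ref{lem:mean}, and set
\[
f_\Phi(x)=\frac{\pi^2\norm{\hat g}_{L^1}}{N}\sum_{j=1}^N\bigl(T(\omega_j\cdot x-s_j)-\tfrac14\bigr).
\]
This belongs to $\mathcal N^X_{d+3,L}$ by Lemma~\ref{lem:net}. At each $x$ it has mean $g(x)$ and, since $|T-\frac14|\le\frac14$, variance at most $\pi^4a^2/(16N)\le7a^2/N$. Integrating over $X$ gives $\E\norm{g-f_\Phi}_{L^2(X)}^2\le\delta^2$, so some draw has error at most $\delta$.
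\end{proof}

\noindent{\it Proof of Theorem \ref{thm:main}(a).}
Apply Proposition~\ref{prop:band} to the function $g$ in \eqref{eq:cutoff}, with $a=A$ and $\delta=\eps/2$. The total error is at most $\eps$, and
\begin{equation}\label{eq:depth}
L=\bigl\lceil28|X|A^2\eps^{-2}\bigr\rceil\,\bigl\lceil\log_2(4+4\Omega D)\bigr\rceil .
\end{equation}
The condition on $\eps$ makes the first factor at most $29(F/\eps)^6$. Now \eqref{eq:main} follows from $W=2d+3\le5d$, $5\cdot29^{1/3}<16$ and $\log_2(\eps^{-1})\ge1$. \qed

\subsubsection{Step 4: From the Fourier norm to the uniform norm}

\begin{lemma}\label{lem:local}
There is $M\ge1$, depending only on $\Omega$ and $D$, such that every $\Omega$-bandlimited $g$ agrees on $X$ with a real function $u\in C_c^\infty(\R^d)$ satisfying
\[
|X|^{1/2}\int(1+|\omega|)\,|\hat u(\omega)|\,d\omega\le M\norm{g}_{L^\infty(\R^d)}.
\]
\end{lemma}

\begin{proof}
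Fix a Schwartz function $\psi$ on $\R$ with $\hat\psi=1$ on $[-\Omega,\Omega]$, and let $\beta=\norm{\psi'}_{L^1}$. Convolution with $\psi$ in any one variable leaves $g$ and its derivatives unchanged. This gives Bernstein's inequality, $\norm{\partial^\alpha g}_\infty\le\beta^{|\alpha|}\norm{g}_\infty$.

Fix a real $\chi\in C_c^\infty(\R)$ equal to $1$ on $[-D,D]$, and set $u(x)=g(x)\prod_{\nu=1}^d\chi(x_\nu)$. The product rule gives
\[
\Bigl\lVert\prod_{\nu=1}^d(1+\partial_\nu)^3u\Bigr\rVert_{L^1}\le K^d\norm{g}_\infty,
\qquad K:=\sum_{j=0}^3\binom3j\beta^j\,\norm{(1+\partial)^{3-j}\chi}_{L^1(\R)} .
\]
Hence $|\hat u(\omega)|\le K^d\norm{g}_\infty\prod_\nu(1+4\pi^2\omega_\nu^2)^{-3/2}$. Since $1+|\omega|\le\prod_\nu(1+|\omega_\nu|)$ and $\int_\R(1+|t|)(1+4\pi^2t^2)^{-3/2}\,dt<1$, we obtain $\int(1+|\omega|)|\hat u|\le K^d\norm{g}_\infty$.

Finally, a ball of radius $r$ has volume at most $\int e^{\pi(r^2-|x|^2)}\,dx=e^{\pi r^2}$ in every dimension. Taking $r=DK^2$ gives $|X|K^{2d}\le e^{\pi D^2K^4}=:M^2$.
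\end{proof}

\noindent{\it Proof of Theorem \ref{thm:main}(b).}
Take $g$ from \eqref{eq:cutoff} and $u$ from Lemma~\ref{lem:local}, and put $R=8cMF/\eps$. Then
\[
|X|^{1/2}\int(1+|\omega|)|\hat u|\le R\eps/4 .
\]
Truncating $\hat u$ to $|\omega|\le R$ therefore changes $u$ by at most $\eps/4$ in $L^2(X)$. Apply Proposition~\ref{prop:band} to the truncated function, with bandwidth $R$, $\delta=\eps/4$ and $a=R\delta|X|^{-1/2}$. The total error is at most $\eps/2+\eps/4+\eps/4$, and
\[
L=\lceil7R^2\rceil\,\lceil\log_2(4+4RD)\rceil\le(1+7R^2)(3+2RD)\le40D\max\{1,R\}^3 .
\]
With $W=2d+3$ and $C_0=140\,cMD^{1/3}$, this gives
\begin{equation}\label{eq:linear}
WL^{1/3}\le C_0\,d\,\max\{1,F/\eps\}.
\end{equation}
If $\eps\le F$, use $F/\eps\le F^2\eps^{-2}$. If $\eps>F$, use $1\le\eps^{-2}/4$. In both cases \eqref{eq:main} follows. \qed

\section{The frequency assumption and the constant}\label{sec:assumptions}

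\subsection{The assumption in terms of Fourier networks}\label{sec:fourier}

A residual Fourier network of width $W_F$ and depth $L_F$ is a function $f_\Psi=z_{L_F}$, where $z_0=0$, $b'_{1j}=0$, and
\[
z_\ell(x)=z_{\ell-1}(x)+\Re\sum_{j=1}^{W_F}\Bigl(b_{\ell j}\,e^{i\omega_{\ell j}\cdot x}+b'_{\ell j}\,e^{i\omega'_{\ell j}z_{\ell-1}(x)}\Bigr).
\]
The proof in \cite{DM} uses such networks with $W_FL_F=\mathcal O(\eps^{-2})$ and with bounded frequencies and amplitudes; see Lemma~9 there. They approximate $f_e$ in a norm with a continuous weight. To control the $L^2(X)$ error, that weight is taken positive on $X$, and it is then bounded below near $X$. The next result shows that this form of the assumption also suffices.

\begin{proposition}\label{prop:fourier}
Let $U$ be a neighborhood of $X$, or let $U=X$ if $X$ has a Lipschitz boundary. Suppose that for every small $\eps$ there is a residual Fourier network with $W_FL_F=\mathcal O(\eps^{-2})$ and $\norm{f_e-f_\Psi}_{L^2(U)}\le\eps$, whose frequencies and amplitudes are bounded in modulus by a fixed $B$. Then the conclusion of Theorem~\ref{thm:main} holds with $C=d$ for all sufficiently small $\eps$. It holds for all $\eps\in(0,1/2)$ with a constant independent of $\eps$.
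\end{proposition}

\begin{proof}
Take the network with accuracy $\eps/8$. The Lipschitz constants $\lambda_\ell$ of the $z_\ell$ satisfy $1+\lambda_\ell\le(1+B^2W_F)(1+\lambda_{\ell-1})$. So $f_\Psi$ has a Lipschitz constant $\lambda$ with $1+\lambda\le(1+B^2)^{W_FL_F}$.

For either choice of $U$ there is $\kappa$ such that $\{x\in X:x-y\notin U\}$ has volume at most $\kappa|y|$ for every $y$. Comparing with $f_\Psi$ on the rest of $X$ gives
\[
\norm{f_e-f_e(\cdot-y)}_{L^2(X)}\le\eps/4+|X|^{1/2}\lambda|y|+2cF(\kappa|y|)^{1/2}.
\]
Fix a Schwartz probability density $\rho$ with $\hat\rho$ supported in the unit ball. For example, take $\rho=|\hat\phi|^2$ with $\phi$ smooth, supported in $\{|\omega|\le\frac12\}$ and of unit $L^2$ norm. The function $g(x)=\int f_e(x-y/\Omega)\rho(y)\,dy$ is $\Omega$-bandlimited and satisfies the last two bounds in \eqref{eq:cutoff}. By Minkowski's inequality,
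\[
\norm{f-g}_{L^2(X)}\le\eps/4+\mathcal O\bigl(\lambda\Omega^{-1}+\Omega^{-1/2}\bigr).
\]
Hence a fixed multiple of $(1+\lambda)\eps^{-2}$ is a cutoff, and its logarithm is $\mathcal O(\eps^{-2})$. By \eqref{eq:depth}, $L=\mathcal O(\eps^{-4})$, so $WL^{1/3}\le dF^2\eps^{-2}$ for small $\eps$. For larger tolerances, reuse the network built for one fixed small tolerance.
\end{proof}

\subsection{A limit on the constant}

One might read Theorem~4 of \cite{DM} as giving, for all $\eps\in(0,1/2)$ at once, a constant bounded by powers of $\log A$ and $\log\Omega$. That statement is false, even for $F=1$.

We use a standard counting argument, which rests on two published facts. The signs of a ReLU architecture with $P$ parameters form a class of VC dimension $\mathcal O(P^2)$ \cite{BHLM}. By Sauer's lemma, a class of VC dimension $V$ produces at most $(en/V)^V$ sign patterns on $n\ge V\ge1$ points \cite{AB}.

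\begin{proposition}\label{prop:lower}
Let $X=[0,1]$. There is $\gamma>0$ such that, for every integer $n\ge6$, some target $f$ with $F=c=1$ and $A\le n$ has an $n$-bandlimited extension and the following property. Every $f_\Phi\in\mathcal N_{W,L}^X$ with $\norm{f-f_\Phi}_{L^2(X)}\le1/10$ satisfies $WL^{1/3}\ge\gamma\,n^{1/10}$.
\end{proposition}

\begin{proof}
Let $q(t)=(\sin(\pi t)/(\pi t))^2$, so that $\hat q(\omega)=\max\{0,1-|\omega|\}$ and $\sum_{k\in\mathbb Z}q(t-k)=1$. For $\eta\in\{-1,1\}^n$, set
\[
f_\eta(x)=\sum_{k=1}^n\eta_k\,q\bigl(nx-k+\tfrac12\bigr).
\]
These functions are integrable and $n$-bandlimited, with $F=c=1$ and $A\le n$. At the points $x_k(t)=(k-\frac12+t)/n$, where $|t|\le\frac14$, we have $\eta_kf_\eta(x_k(t))\ge2q(t)-1>0.6$.

Let $J$ be the least integer such that every $f_\eta$ has an approximant with error at most $1/10$ and $WL^{1/3}\le J$. After adding idle neurons and identity layers, all these approximants lie in $\mathcal N^X_{J,J^3}$. That class has $\mathcal O(J^5)$ parameters, so its VC dimension is $V=\mathcal O(J^{10})$.

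Let $e_\eta(t)$ count the indices $k$ at which the sign of the approximant of $f_\eta$ at $x_k(t)$ differs from $\eta_k$. The error bound gives
\[
\frac{0.36}{n}\int_{-1/4}^{1/4}e_\eta(t)\,dt\le0.01 .
\]
So for some $t$ the mean of $e_\eta(t)$ over $\eta$ is at most $n/16$. For this $t$, at least half of the $\eta$ have $e_\eta(t)\le n/8$. By Hoeffding's inequality, a Hamming ball of radius $n/8$ contains at most $2^ne^{-n/4}$ sign vectors. The class therefore produces at least $\frac12e^{n/4}\ge e^{n/8}$ sign patterns on the points $x_k(t)$. Sauer's lemma forces $V$ to be at least a fixed multiple of $n$, and hence $J$ to be at least a fixed multiple of $n^{1/10}$. By minimality of $J$, some $f_\eta$ requires $WL^{1/3}\ge J/2$.
\end{proof}

\section{Further reading and concluding remarks}\label{sec:conclusion}

The proof gives more than \eqref{eq:main}. For a fixed cutoff, \eqref{eq:depth} yields $WL=\mathcal O(\eps^{-2})$, which is the rate stated in \cite{DGM} without its logarithmic factor. Equivalently, at fixed width, $WL^{1/3}=\mathcal O(\eps^{-2/3})$. The uniform norm enters part (a) through the room between this rate and $\eps^{-2}$, and it enters part (b) through the bandwidth. Neither mechanism needs a residual Fourier structure.

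In part (b), the constant is linear in $d$ when the Euclidean radii $D$ and $\Omega$ are held fixed. For domains whose radius grows with $d$, such as the unit cube, part (a) is the appropriate statement.

Rates under weighted integrability of $\hat f_e$, with no cutoff, are given in \cite{BN,LM,SKH}. For recent upper and lower bounds on spectral Barron classes, see \cite{MY}.

\end{document}
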